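\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{enumerate}
\usepackage[utf8]{inputenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Tight entropy bounds on the memory size\\ of random prefix DAGs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A complete binary trie with $n=2^h$ leaves, labeled independently from a distribution with entropy $H>0$ on $\delta$ next hops, is folded into a DAG with two pointers per node. Tapolcai, R\'etv\'ari and K\H{o}r\"osi bounded its expected memory size by about $(4+\frac{2}{\delta-1}+2\log_2\frac{\log_2\delta}{H})nH$ bits. We lower this to $4nH$ whenever $\delta/H\le n^{1/100}$ and $h$ exceeds an absolute constant, and we show that the constant $4$ is optimal for every fixed distribution. For arbitrary $\delta$ and $h/n\le H\le\min\{h,\log_2\delta\}$, we determine the best possible coefficient of $nH$ up to an additive absolute constant.
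\end{abstract}

\section{Coupon Collector's Problem with Weighted Coupons}

Consider $m$ independent draws from a finite set of coupons, where coupon $c$ has probability $P(c)$. We call $\lambda(c)=\log(1/P(c))$ the \emph{weight} of $c$, and we ignore coupons of probability zero. Throughout, $\log$ has base $2$, $y^+=\max\{y,0\}$ and $\log^+y=(\log y)^+$. The expected number of different coupons obtained from a family $F$ is
\[
E_F=\sum_{c\in F}\bigl(1-(1-P(c))^m\bigr).
\]
In \cite{TKR} the number of different coupons is estimated through the entropy, which is the mean weight. We shall also use how the weight is spread around its mean.

\begin{lemma}\label{coupon}
The following estimates hold.
\begin{enumerate}[(a)]
\item At most $2^u$ coupons have weight at most $u$. Consequently
$E_F\le 2^u+mP\{c\in F:\lambda(c)>u\}$.
This bound on the expected number of different coupons is also valid for dependent draws, each with distribution $P$.
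\item If $mP(c)\le b$ for every $c\in F$, then $E_F\ge mP(F)(1-b)$.
\item If $m=2^{T-5}$ is even and $z=(1-\lambda(c)/T)^+$, then
\[
1-(1-P(c))^m\le mP(c)\left((1-2z)^2+2^{5-T/800}\right).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), each coupon of weight at most $u$ has probability at least $2^{-u}$, and the other coupons can be counted with multiplicity. Part (b) follows from $1-(1-y)^m\ge my-\binom m2y^2$.

For (c), write $y=P(c)$ and
\[
\phi=\frac{1-(1-y)^m}{my}=\frac1m\sum_{i=0}^{m-1}(1-y)^i
\le\min\left\{\frac{1+e^{-my/2}}2,\ \frac1{my}\right\}.
\]
If $z=0$ it suffices that $\phi\le1$. Otherwise $my=2^{zT-5}\ge1/32$. For $z\le1/800$ we get $\phi\le(1+e^{-1/64})/2<0.995\le1-4z\le(1-2z)^2$. For $z>1/800$ we get $\phi\le2^{5-T/800}$.
\end{proof}

When the coupons are strings of independent letters, the weight is a sum of independent variables. The next two lemmas concern such sums. The first is one step of the bounded size bias argument, see \cite{AB}.

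\begin{lemma}\label{square}
Let $S=\sum_iW_i$ have mean $\mu$, where the $W_i\in[0,b]$ are independent. For $u>b$ we have
$P(S>u)\le \mu^2/(u(u-b))$.
\end{lemma}
\begin{proof}
The event $S>u$ implies $S-W_i>u-b$ for every $i$. By independence and Markov's inequality,
\[
uP(S>u)\le\sum_iE(W_i)P(S-W_i>u-b)\le\frac{\mu^2}{u-b}.\qedhere
\]
\end{proof}

\begin{lemma}\label{variance}
Let $U$ be a finite sum of independent variables with values in $[0,w]$, where $w=1/98$. Denote its mean by $\mu$ and its variance by $v$, so that $v\le w\mu$.
\begin{enumerate}[(a)]
\item If $|\mu-1|\le0.335$, then $E\bigl[(1-2(1-U)^+)^2\bigr]\le2\mu-1-v/2$.
\item If $\mu\le0.67$, then $P(U>0.99)\le33v^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $Z=U-1$, $\Delta=\mu-1$ and $Y=U-\mu$. Independence gives $|E(Y^3)|\le wv$ and $E(Y^4)\le3v^2+w^2v$. Hence
\begin{align*}
E(Z^4)&\le\Delta^4+6\Delta^2v+4|\Delta|wv+3v^2+w^2v\\
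&\le(\Delta^2+v)(\Delta^2+5v+4|\Delta|w+w^2)\le(4/9)^2E(Z^2),
\end{align*}
because $E(Z^2)=\Delta^2+v$ and the second factor is below $0.195<16/81$. H\"older's inequality $(E(Z^2))^3\le(E|Z|)^2E(Z^4)$ now yields $E|Z|\ge\frac94E(Z^2)$. Since $2(1-U)^+=|Z|-Z$, we have pointwise
\[
(1-2(1-U)^+)^2\le1+2Z-2|Z|+4Z^2 .
\]
The expectation of the right side is at most $2\mu-1-\frac12E(Z^2)\le2\mu-1-v/2$.

(b) We may assume $v>0$. Bennett's inequality \cite{Ben} states that for $a>0$ and $y=v/w$,
\[
P(U-\mu\ge a)\le e^{-\psi(y)/w},\qquad \psi(y)=(y+a)\ln(1+a/y)-a .
\]
Take $a=0.32$ and note that $y\le0.67$. The function $-y\psi'(y)=a-y\ln(1+a/y)$ is decreasing, and at $0.67$ it exceeds $0.058>2w$. Also $\psi(0.67)/w>6.5$. Integrating, we obtain $\psi(y)/w\ge6.5+2\ln(0.67/y)$. Therefore
$P(U>0.99)\le e^{-6.5}(98v/0.67)^2\le33v^2$.
\end{proof}

\section{Trie-folding}

Trie-folding keeps a single copy of each labeled sub-trie of a binary trie. For example, the complete trie with leaves $abababba$ has $15$ nodes, while its DAG has the $7$ nodes $a$, $b$, $ab$, $ba$, $abab$, $abba$ and $abababba$. We use the random model of \cite{TKR}, in which the trie is complete and its leaves are labeled independently. The parameters are as follows.
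\begin{description}
\item[$h$] is the height, and $n=2^h$ is the number of leaves.
\item[$\delta$] is the number of available next hops (labels), $2\le\delta<\infty$.
\item[$p_a$] is the probability of label $a$, and $\lambda_a=\log(1/p_a)$ is its weight.
\item[$H$] is the entropy $\sum_ap_a\lambda_a$, assumed to be positive.
\end{description}
The leaves are at level $0$ and the root is at level $h$. Level $j$ cuts the string of labels into $m=2^{h-j}$ \emph{blocks} of length $L=2^j$. These blocks are the coupons drawn, and the different ones form the set $V_D^j$ of DAG nodes at level $j$. Each node is charged for two pointers, long enough to address the whole DAG. Thus we study
\[
N=\sum_{j=0}^h|V_D^j|,\qquad \nu=E(N),\qquad \M=2N\lceil\log N\rceil .
\]

Tapolcai, R\'etv\'ari and K\H{o}r\"osi \cite{TKR} start from the estimate
\begin{equation}\label{oldlevel}
E|V_D^j|\le\min\left\{\frac{nH}{h-j}+3,\ 2^{h-j},\ \delta^{2^j}\right\}.
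\end{equation}
They use pointers of $h-k^*$ bits, where level $k^*$ maximizes the right side. For $H\ge h/n$ their main theorem bounds the expected number of bits by
\begin{equation}\label{old}
\left(1+\frac{\delta}{\delta-1}+\log\frac{\log\delta}{H}+\log\frac{h}{h-\log(h/H)}\right)(2nH+6h).
\end{equation}
The coefficient of $nH$ here always exceeds $4$, and it is unbounded as $H/\log\delta\to0$. The companion paper \cite{RTK} gives an entropy bound with the same logarithmic term, and the worst-case bound $4n\lceil\log\delta\rceil+o(n)$.

For $\delta=2$ the DAG is a quasi-reduced ordered binary decision diagram. It has at most $(2+o(1))n/h$ nodes \cite{LL}, and the oscillation of its size under uniform labels is known \cite{Weg,GPS}. So the asymptotic constant $4$ is not new for uniform labels, and our concern is with arbitrary distributions. Worst-case diagram sizes for a given number of ones are studied in \cite{BW}. Entropy coding of such DAGs reaches $nH+o(n)$ bits for a fixed source \cite{KYNC,KFY}, but gives up the plain pointer representation measured here.

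Theorem~\ref{four} below replaces \eqref{old} by $4nH$ for large $h$ and $\delta/H\le n^{1/100}$, and Theorem~\ref{sharp} shows that this constant cannot be lowered. Theorem~\ref{general} treats arbitrary $\delta$. In each case we first count nodes and then convert to bits.

\begin{lemma}\label{bits}
We have $2\nu\log\nu\le E(\M)\le2\nu(\log\nu+2)$. The lower bound does not need independent labels.
\end{lemma}
\begin{proof}
The lower bound is Jensen's inequality. Two different coupons are both missed with probability $(1-P(c)-P(c'))^m\le(1-P(c))^m(1-P(c'))^m$. Hence $|V_D^j|$ is a sum of indicators with nonpositive covariances, and its variance is at most its mean. The mean is at least $1$, so $E(|V_D^j|^2)\le2(E|V_D^j|)^2$. Minkowski's inequality gives $E(N^2)\le2\nu^2$. Jensen's inequality for the probability measure with density $N/\nu$ then gives $E(N\log N)\le\nu\log(E(N^2)/\nu)\le\nu(\log\nu+1)$. Rounding up adds at most one bit to each pointer.
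\end{proof}

\section{Trie-folding with the Optimal Constant}

Assume that $\delta/H\le n^{1/100}$ and that $h$ is large. Up to Theorem~\ref{four}, all $o(\cdot)$ terms are uniform in $\delta$ and in the distribution as $h\to\infty$. The assumption gives $H\ge n^{-1/100}$. It also gives $\delta/\log\delta\le n^{1/100}$, whence $H\le\log\delta\le(0.01+o(1))h$.

Let $j$ be the lowest level with $2^jH\ge\frac23(h-j+5)$, and set
\[
L=2^j,\qquad T=h-j+5,\qquad m=n/L=2^{T-5}.
\]
By the bounds on $H$ we have $1\le j\le(0.01+o(1))h$. Together with the minimality of $j$ this shows
\begin{equation}\label{critical}
T\ge(0.99-o(1))h,\qquad \frac23\le\frac{LH}{T}\le\frac43+o(1).
\end{equation}
We borrow the names of the three parts of the DAG from \cite{TKR}, but our body is a single level:
\begin{description}
\item[\emph{head}] consists of the levels above $j$,
\item[\emph{body}] is level $j$,
\item[\emph{tail}] consists of the levels below $j$.
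\end{description}
Fluctuations of the weight create nodes in the tail, but they also save nodes in the body. The next proof shows that the saving covers the cost.

\begin{lemma}\label{nodes}
Under the assumptions above, $\nu\le\frac{2nH}{T}\bigl(1+o(1/h)\bigr)$.
\end{lemma}
\begin{proof}
Call a label \emph{rare} if $\lambda_a>T/98$. For large $h$ we have $T/98\ge0.0101h$. So the rare labels have total probability at most $\delta2^{-0.0101h}\le H2^{-0.0001h}$, and they contribute at most $hH2^{-0.0001h}$ to the entropy. Each leaf lies in $h+1$ blocks, and $nH=mLH=O(mh)$. Thus the expected number of blocks containing a rare label, over all levels, is $o(m/h)$. We leave these blocks out when counting the body and the tail.

For a block at level $j-i$, let $U_i$ be the total weight of its non-rare letters divided by $T$. This is a sum of independent variables in $[0,1/98]$. If $U_0$ has mean $\mu$ and variance $v$, then $U_i$ has mean $2^{-i}\mu$ and variance $2^{-i}v$. We have $LH/T-o(1)\le\mu\le LH/T$. By \eqref{critical}, for large $h$,
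\[
|\mu-1|\le0.335,\qquad v\le1.335/98 .
\]

The head has fewer than $m$ nodes. By Lemma~\ref{coupon}(c) and Lemma~\ref{variance}(a), the expected size of the body is at most
\[
mE\bigl[(1-2(1-U_0)^+)^2\bigr]+m2^{5-T/800}\le m(2\mu-1-v/2)+o(m/h).
\]
For the tail we use Lemma~\ref{coupon}(a) with $u=0.99T$, followed by Lemma~\ref{variance}(b). Its expected size is at most
\[
\sum_{i=1}^j\left(2^{0.99T}+2^im\cdot33(2^{-i}v)^2\right)\le o(m/h)+33mv^2\le o(m/h)+mv/2 .
\]
The terms with $v$ cancel, and we are left with $\nu\le2m\mu+o(m/h)$. Finally, $2m\mu\le2nH/T$ and $m\le\frac32nH/T$.
\end{proof}

Lemma~\ref{nodes} and \eqref{critical} imply $\nu\le4m$ for large $h$, that is, $\log\nu+2\le T-1$. By Lemma~\ref{bits},
\[
E(\M)\le2\nu(T-1)\le4nH\left(1-\frac1T\right)\bigl(1+o(1/h)\bigr).
\]
As $T\le h+5$, we have proved the following bound, which has no lower order term.

\begin{theorem}\label{four}
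There is an absolute constant $h_0$ with the following property. If $h\ge h_0$ and the $n=2^h$ leaves are labeled independently from any distribution with $\delta/H\le n^{1/100}$, then the expected number of bits in the DAG satisfies
\[
E(\M)\le4nH .
\]
\end{theorem}

The theorem also holds with the pointer length of \cite{TKR}. Indeed, at the levels below $j$ the first term in \eqref{oldlevel} is smaller than the second, so the minimum is strictly increasing there. Hence $k^*\ge j-1$ and $h-k^*\le T-1$. We have not optimized the exponent $1/100$. The value of $h_0$ given by the proof is large, and no numerical claim is made for heights such as $h=24$.

Next we show that the constant $4$ is approached for every fixed distribution. Independence is not needed for this, so let the labels be the first $n$ symbols of a fixed stationary ergodic process $X_1,X_2,\dots$ on $\delta$ symbols, and let $H>0$ be its entropy rate. We use two classical facts. By the Shannon--McMillan theorem, the weight of $X_1\dots X_L$ divided by $L$ tends to $H$ in probability. By the theorem of Ornstein and Weiss \cite{OW}, the return time
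\[
\tau_L=\min\{r\ge L:X_{r+1}\dots X_{r+L}=X_1\dots X_L\}
\]
satisfies $(\log\tau_L)/L\to H$ almost surely. Cutting at subtrees of logarithmic size, as we do next, is standard in counting different subtrees, see for instance \cite{SLW}.

\begin{lemma}\label{ergodic}
Fix such a process and $0<\eps<1$. Let $L_\pm$ be the least power of two that is at least $(1\pm\eps)h/H$. Then, as $h\to\infty$,
\[
(2-o(1))\frac n{L_+}\le\nu\le(2+o(1))\frac n{L_-}.
\]
\end{lemma}
\begin{proof}
The levels with block length $L\ge L_-$ have at most $2n/L_-$ nodes in total. A level with $L\le h/(2\log\delta)$ has at most $\sqrt n$ nodes. Only a bounded number of levels remain, and they satisfy $L=\Theta(h)$ and $LH<(1-\eps)h$. By Lemma~\ref{coupon}(a) with $u=(1-\eps/2)h$ and the Shannon--McMillan theorem, each of them has expected size $o(n/h)$.

For the lower bound, the blocks of a level that are not repeated later at that level are all different. By stationarity their expected number is at least $(n/L)P(\tau_L>n)$. For $L\ge L_+$ the event $\tau_L\le n$ implies $(\log\tau_L)/L\le H/(1+\eps)$. Its probability therefore tends to zero uniformly over these $L$. Summing over the levels completes the proof.
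\end{proof}

In particular $\log\nu\sim h$. The lower bound of Lemma~\ref{bits} and the trivial bound $\lceil\log N\rceil\le h+1$ give $E(\M)\sim2h\nu$. Hence
\[
\frac{4h}{HL_+}-o(1)\le\frac{E(\M)}{nH}\le\frac{4h}{HL_-}+o(1).
\]
Letting $\eps\to0$ shows that every limit point of this ratio lies in $[2,4]$. Put $\theta_h=\lceil\log(h/H)\rceil-\log(h/H)$. If $\theta_h\to\theta\in(0,1)$ along a sequence of heights and $\eps$ is small enough, then eventually $L_-=L_+=2^{\theta_h}h/H$. Every $\theta\in(0,1)$ occurs in this way, because $\log(h/H)$ tends to infinity with increments tending to zero. We arrive at the following result.

\begin{theorem}\label{sharp}
Let the labels come from a fixed stationary ergodic process on a finite alphabet with entropy rate $H>0$, for example from a fixed distribution with independent draws. Along any sequence of heights $h\to\infty$ with $\theta_h\to\theta\in(0,1)$,
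\[
E(\M)=\left(2^{2-\theta}+o(1)\right)nH .
\]
The set of all limit points of $E(\M)/(nH)$ as $h\to\infty$ is exactly $[2,4]$.
\end{theorem}

\section{Trie-folding with an Arbitrary Number of Next Hops}

We return to independent labels and drop the bound on $\delta/H$. From now on we only assume
\begin{equation}\label{range}
h\ge2,\qquad h/n\le H\le\min\{h,\log\delta\}.
\end{equation}
The lower limit on $H$ is the one in \cite{TKR}. Up to and including Theorem~\ref{general}, all constants in $O(\cdot)$ are absolute. Define the real numbers
\begin{equation}\label{kl}
k=\log\frac hH,\qquad
g=\max\left\{1,\ \log\frac{nH}{h\delta}\right\},\qquad
l=\min\left\{g,\ \log^+\frac{g\ln(eh/g)}{H}\right\},
\end{equation}
\begin{equation}\label{Q}
Q=h+\frac{k-l+1}{h-l}\,nH .
\end{equation}
For the distributions that give our lower bound, the body of the DAG stretches from level $l$ to level $k$.

The two alternatives in $l$ come from two ways of making many blocks different. A label may be so rare that its position identifies the block, or the other labels of the block may help to identify it. To treat them separately, put $s=nH/h=2^{h-k}\ge1$, $R=h/g\ge1$ and
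\[
A=\begin{cases}h\,\dfrac{k-g}{h-g}&\text{if }g<k,\\ 0&\text{otherwise,}\end{cases}
\qquad
B=\min\left\{k,\ \log\frac{R}{\ln(eR)}\right\}.
\]
Then $(k-g)^+\le A\le h$, $0\le B\le\log R$ and $l=\min\{g,k-B\}$. Since $g\le\max\{1,h-k\}$, we also have
\begin{equation}\label{half}
0\le l\le\min\{g,k\}\le h/2 .
\end{equation}
If $l=g$, then $h(k-l)/(h-l)=A\ge B$. If $l=k-B<g$, then
\[
h\frac{k-l}{h-l}=B+\frac{Bl}{h-l}\le B+\frac{2\log R}{R}\le B+2,
\]
and this quantity is at least $\max\{A,B\}$ because $(k-y)/(h-y)$ is nonincreasing for $y<h$. In both cases
\begin{equation}\label{QAB}
Q=h+s\max\{A,B\}+O(s).
\end{equation}

\begin{lemma}\label{upper}
Under \eqref{range}, every distribution on $\delta$ labels with entropy $H$ satisfies $\nu\le h+s\max\{A,B\}+O(s)$.
\end{lemma}
\begin{proof}
We may assume that $h$ is large, since $N<2n$ and $s\ge1$. The levels $j\ge k$ have at most $2s$ nodes, so we only consider $0\le j<k$, writing $L=2^j$. We split the labels into \emph{rare} and \emph{common} ones, in a way that depends on $k$.
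\begin{itemize}
\item Case 1: $k\ge h/8$. A most probable label $o$ is common and all others are rare. Here $1-p_o\le\lambda_o\le H\le h2^{-h/8}$, so each rare label has weight at least $h/9$.
\item Case 2: $k<h/8$. A label is rare if its weight is at least $h/2$.
\end{itemize}
In either case the total probability $q$ of the rare labels is at most $9H/h=9\cdot2^{-k}$, so $nq\le9s$. Let $\eps H$ be the contribution of the common labels to the entropy.

\emph{Blocks with at least two rare leaves.} Their expected number is at most $\sum_{j<k}(n/L)(Lq)^2=O(s)$.

\emph{Blocks with no rare leaf.} In Case 1 there is at most one different such block per level, and so at most $h$ in total. In Case 2 we apply Lemma~\ref{coupon}(a) with $u=3h/4$, and Lemma~\ref{square} with $b=h/2$ to the weights of the common letters. Level $j$ contributes at most $2^{3h/4}+\frac{16}3s2^{j-k}$. The total is $O(s)$, as $s\ge2^{7h/8}$.

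\emph{Blocks with exactly one rare leaf.} Let $e_{a,j}$ be the expected number of different such blocks at level $j$ whose rare label is $a$. Put $r_a=np_a$ and $g_a=\max\{1,\log r_a\}$. For $y\ge1$ let
\[
f(y)=y\quad\text{in Case 1},\qquad
f(y)=\min\left\{y,\ \log^+\frac{y}{\eps H}\right\}\quad\text{in Case 2},
\]
where $y/0=\infty$. We claim that
\begin{equation}\label{single}
e_{a,j}\le r_a\min\left\{1,\ 2^{16+j-f(g_a)}\right\}.
\end{equation}
Counting all occurrences of $a$ gives $e_{a,j}\le r_a$. This settles the claim when $g_a<16$ or $f(g_a)=0$, so assume otherwise. Then $r_a=2^{g_a}$. In Case 1 the position of $a$ determines the block, so $e_{a,j}\le L=r_a2^{j-g_a}$.

In Case 2 put $z=\log(g_a/(\eps H))$, so that $f(g_a)=\min\{g_a,z\}$. Let $J$ be the number of strings of $L-1$ common labels with weight at most $g_a/4$. At most $LJ$ different blocks arise by inserting $a$ into such a string. We count the other blocks with multiplicity. Independence and Markov's inequality give
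\[
e_{a,j}\le LJ+r_a\frac{L\eps H}{g_a/4}=LJ+4r_a2^{j-z}.
\]
If $z\le g_a/2$, then $J\le2^{g_a/4}\le r_a2^{-z}$. If $z>g_a/2$, then no common label has weight in $[1,g_a/4]$. Such a label would give $\eps H\ge2^{-g_a/4}$, and so $z\le\log g_a+g_a/4\le g_a/2$. At most one label has weight below $1$, hence $J\le1=r_a2^{-g_a}$. This proves \eqref{single}.

We sum \eqref{single} over the levels and the rare labels. As $\sum_ar_a=nq=O(s)$, we get
\begin{equation}\label{sumsingle}
\sum_{a\text{ rare}}\ \sum_{0\le j<k}e_{a,j}\le\sum_{a\text{ rare}}r_a\bigl(k-f(g_a)\bigr)^++O(s).
\end{equation}

Now we use the size of the alphabet. With $G_a=\max\{g_a,g\}\le h$ we have $\sum_ar_a(G_a-g_a)\le s$. Indeed, the sum vanishes if $g=1$, and otherwise each term is at most $2^{g_a}(g-g_a)^+\le2^g=s/\delta$. The function $f$ is Lipschitz with constant $\log e$ on $[1,\infty)$. So we may replace $g_a$ by $G_a$ in \eqref{sumsingle} at a cost of $O(s)$.

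From $G_a\ge g$ and $h-G_a\le\lambda_a$ we obtain
\[
(k-G_a)^+\le\frac Ah(h-G_a)\le\frac{A\lambda_a}{h}.
\]
In Case 2 the other possible value of $(k-f(G_a))^+$ is $b_a=\min\{k,\log^+(\eps h/G_a)\}$. It is at most $B_\eps=\min\{k,\log^+(\eps R)\}$, and $b_aG_a/h\le(G_a/h)\log(h/G_a)\le1$. Therefore
\[
b_a=b_a\frac{h-G_a}{h}+b_a\frac{G_a}{h}\le\frac{B_\eps\lambda_a}{h}+1 .
\]
Since $\sum_{a\text{ rare}}r_a\lambda_a/h=(1-\eps)s$, the right side of \eqref{sumsingle} is at most $(1-\eps)s\max\{A,B_\eps\}+O(s)$.

It remains to check that $(1-\eps)B_\eps\le B$. This is clear if $\eps R\le1$. Otherwise put $y=\ln(eR)$. The inequality $\ln\eps\le\eps y-1-\ln y$ gives
\[
(1-\eps)\ln(\eps R)\le\ln\frac Ry+\eps-1+\eps\ln\frac1\eps\le\ln\frac Ry,
\]
which together with $B_\eps\le k$ finishes the proof.
\end{proof}

\begin{lemma}\label{lower}
Under \eqref{range}, some distribution on $\delta$ labels with entropy $H$ satisfies $\nu\ge h+s\max\{A,B\}-O(s)$.
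\end{lemma}
\begin{proof}
Again we may assume that $h$ is large. It suffices to find a distribution with entropy at most $H$. To see this, mix it with the uniform distribution until the entropy equals $H$. Mixing applies a doubly stochastic matrix to the label distribution, and a tensor power of that matrix to the block distribution. As $1-(1-y)^m$ is concave on $[0,1]$, this cannot decrease $\nu$.

Both constructions use $d=\min\{\lfloor\delta/2\rfloor,\lceil s\rceil\}$ equally likely \emph{rare} labels, whose total probability $q$ will satisfy $s/2\le nq\le2s$. From $2^g=\max\{2,s/\delta\}$ we get $2^{g-2}\le s/d\le2^{g+2}$, and so
\begin{equation}\label{rare}
2^{g-3}\le nq/d\le2^{g+3},\qquad q\le2^{1-k}.
\end{equation}
The second construction also uses $d'$ equally likely \emph{markers} of total probability $q'$. The remaining probability goes to one \emph{default} label. Since $-(1-y)\log(1-y)\le y\log e$, the entropy is at most
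\begin{equation}\label{entropy}
q\log\frac{ed}{q}+q'\log\frac{ed'}{q'}\le q(h-g+5)+q'\log\frac{ed'}{q'},
\end{equation}
where the last term is absent if there are no markers.

\emph{First construction: $\nu\ge h+sA-O(s)$.} If $k\le g$, then $A=0$, and \eqref{half} gives $s\ge\sqrt n$. In this case there is nothing to prove. So let $g<k$, which implies $g\le h/2$. Take $q=H/(h-g+5)$ and no markers. Then $s/2\le nq\le2s$, $q<1$, and the entropy is at most $H$.

Let $F$ be the family of blocks at level $j$ with exactly one rare leaf. With $L=2^j$ and $m=n/L$, \eqref{rare} gives
\[
mP(F)=nq(1-q)^{L-1}\ge nq(1-2^{j+1-k}),\qquad mP(c)\le2^{g+3-j}\quad(c\in F).
\]
By Lemma~\ref{coupon}(b), $E_F\ge nq(1-2^{j+1-k}-2^{g+3-j})$. The levels $g\le j\le k$ thus contribute at least
\[
nq(k-g-O(1))=sA\,\frac{h-g}{h-g+5}-O(s)=sA-O(s).
\]
In addition, the block consisting of default labels appears at level $j\le k$ with probability at least $1-2^{j+1-k}$. These blocks contribute at least $k-O(1)=h-\log s-O(1)=h-O(s)$ further nodes.

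\emph{Second construction.} The first construction proves the lemma unless $B>\max\{A,20\}$, so assume this. Then $l=k-B<g\le2^{-20}h$ and $k<g+\log h\le h/10$. Consequently $h=O(s)$ and $\log\delta\ge h-k-g\ge0.8h$. The alphabet therefore has room for $d'=\lceil2^g\rceil$ markers. Take
\[
q'=2^{-l-1},\qquad q=\left(1-\frac5B\right)\frac{H}{h+5}.
\]
We have $s/2\le nq\le s$ and $q+q'<1$. By \eqref{kl}, $2^{-l}\le H/(g\ln(eR))$. Using also $l<g$ and $B\le\log R$, we find
\[
q'\log\frac{ed'}{q'}\le3g2^{-l}\le\frac{3H}{\ln(eR)}\le\frac{5H}{B}.
\]
So the entropy is at most $H$ by \eqref{entropy}.

Now let $F$ be the family of blocks at level $j$ with exactly one rare leaf and at least one marker. Since $Lq'(1-q')^{L-1}\le1$,
\[
mP(F)=nq\left((1-q)^{L-1}-(1-q-q')^{L-1}\right)\ge nq\left(1-2^{j-k}-2^{l+1-j}\right).
\]
Each $c\in F$ has $mP(c)\le mq/(dd')\le2^{3-j}$. Lemma~\ref{coupon}(b) gives $E_F\ge nq(1-2^{j-k}-2^{l+1-j}-2^{3-j})$. Summing over $l\le j\le k$, we get $\nu\ge nq(B-O(1))=sB-O(s)$. As $h=O(s)$, the lemma follows.
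\end{proof}

By \eqref{QAB} and the last two lemmas, the largest value of $\nu$ is $Q+O(s)$. Both this value and $Q$ lie between $1$ and $O(nH)$. On that interval $y\log y$ is increasing, with derivative $O(h)$. Since $sh=nH$, Lemma~\ref{bits} turns the node count into the following bound, which is attained throughout the range \eqref{range}.

\begin{theorem}\label{general}
Let $h\ge2$, $n=2^h$, $\delta\ge2$ and $h/n\le H\le\min\{h,\log\delta\}$, and define $k$, $l$ and $Q$ by \eqref{kl} and \eqref{Q}. For independently labeled leaves, the maxima over all distributions on $\delta$ next hops with entropy $H$ satisfy
\[
\max E(N)=Q+O(nH/h),\qquad \max E(\M)=2Q\log Q+O(nH).
\]
The implied constants do not depend on $h$, $H$ or $\delta$.
\end{theorem}

Thus the optimal coefficient $K=\max E(\M)/(nH)$ is known up to an additive constant. It stays bounded over a family of parameters in this range if and only if $k-l$ does. Indeed, if $k-l=O(1)$, then $k\le h/2+O(1)$ and $Q=O(s)$. Conversely, $K\ge2(k-l)(\log Q)/h-O(1)$. Here $\log Q\ge h-k\ge h/4$ if $k\le3h/4$, while otherwise $k-l\ge h/4$ and $\log Q\ge\log h\ge\log(k-l)$.

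We close with three special cases of Theorem~\ref{general} as $h\to\infty$.
\begin{itemize}
\item If $\delta\le n^{1-\eps}H^2$ for a fixed $0<\eps<1$, then $g\ge k+\eps h-2\log h$. Eventually $k-l\le\log(2/\eps)$, so $K$ is bounded. The logarithmic term of \eqref{old} is therefore unnecessary in this whole region.
\item If $\delta$ is fixed and $H=n^{-\gamma}$ for a fixed $\gamma$, then $K$ is bounded for $0<\gamma<1/2$, whereas the coefficient in \eqref{old} grows like $2\gamma h$. For $1/2<\gamma<1$ we have $k\sim\gamma h$ and $l\sim(1-\gamma)h$, which gives
\[
K\sim\frac{2(1-\gamma)(2\gamma-1)}{\gamma}\,h .
\]
In particular, the exponent $1/100$ in Theorem~\ref{four} cannot be raised above $1/2$.
\item If $H$ is fixed and $\delta\ge n$, then $l\le1$ and $K=2\log h+O(1)$. For such large alphabets the growth rate of the alphabet-free bound in \cite[Theorem~2]{TKR} is the correct one.
\end{itemize}

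\end{document}
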